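\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cost}{\text{cost}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\bar d}
\renewcommand{\top}{\mathtt{top}}

\title{\bf Metric Matching from Imprecise Agent and Facility Rankings:\\ The Distortion Exponent Is $\Theta(\eps^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\maketitle

\begin{abstract}
We study metric one-sided matching of $n$ agents, divided into $k$ unknown groups, when the distances between facilities are not available. Instead, both the agents and the facilities rank the facilities, and a ranking may invert two distances that are within a factor of $1+\eps$, for a known $\eps\in(0,1]$. When the facility distances are known, such errors cost only a constant factor. We show that, without them, the best possible distortion for the total distance is $n^{\Theta(\eps^2)}$, up to polylogarithmic factors. The lower bound holds for randomized algorithms, and it also applies to the standard model in which only the agents report rankings. The upper bound is informational: it is achieved by a deterministic algorithm that uses the facility rankings, with no restriction on running time. For group-fair objectives, again up to polylogarithmic factors, the best distortion is $k\cdot n^{\Theta(\eps^2)}$ for Max-of-Sum when $k\leq\sqrt n$, and $n^{1+\Theta(\eps^2)}$ for Sum-of-Max in the worst case over $k$. For Sum-of-Max, it is $\Omega(\eps n/\log n)$ even with two known groups.

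\medskip
\noindent
{\bf Keywords:} Distortion; One-sided matching; Imprecise rankings; Group-fair objectives
\end{abstract}

\section{Introduction} \label{sec:intro}

A set $N$ of $n\geq2$ {\em agents} has to be matched one-to-one to a set $A$ of $n$ {\em facilities}. They all lie in a metric space with distance function $d$; throughout, distinct points of a metric are allowed to be at distance zero. We write $X=(x_i)_{i\in N}$ for the matching that gives facility $x_i$ to agent $i$. As in the model of \citet{Voudouris26}, the agents are divided into a collection $G$ of $k\geq 2$ {\em groups}, each with at least two members, and the algorithm does not see this division.

\citet{Voudouris26} showed that the rankings of the agents suffice for an $O(k)$-approximation of two group-fair objectives, provided that all distances between facilities are known. That work asks what can be done when the information about these distances is itself only ordinal. We study this question for matching, allowing the rankings to confuse distances that are nearly equal.

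\medskip
\noindent
{\bf Individual cost and social objectives.}
For an affinity parameter $\alpha\in[0,1]$, a member $i$ of a group $g$ of size $n_g$ has cost
\[
\cost_i(X)=d(i,x_i)+\frac{\alpha}{n_g-1}\sum_{j\in g\setminus\{i\}}d(j,x_j).
\]
We evaluate a matching in three ways:
\begin{itemize}
\item {\bf SUM:} the total distance $\SUM(X)=\sum_{i\in N}d(i,x_i)$.
\item {\bf Max-of-Sum:} $\max_{g\in G}\sum_{i\in g}\cost_i(X)$.
\item {\bf Sum-of-Max:} $\sum_{g\in G}\max_{i\in g}\cost_i(X)$.
\end{itemize}
The symbol $\cost(X)$ refers to the group-fair objective of the current section.

\medskip
\noindent
{\bf Types of information and distortion.}
Fix $\eps\in[0,1]$ and put $\delta=1+\eps\leq2$. A ranking $\succ_v$ reported by a point $v$ is {\em consistent} with $d$ if
\begin{align}\label{eq:consistent}
x\succ_v y\quad\Longrightarrow\quad d(v,x)\leq \delta\cdot d(v,y).
\end{align}
Equivalently, $v$ sorts private estimates of its distances, where the estimate of $d(v,x)$ lies between $d(v,x)$ and $(1+\eps)d(v,x)$. The usual exact rankings are the case $\eps=0$.

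A {\em ranking-based algorithm} is given $\eps$ and a consistent ranking of $A$ from every agent and every facility. A facility ranks itself first, and $\top(i)$ denotes the first choice of agent $i$. The {\em distortion} of the algorithm is the worst-case ratio between the (expected) objective value of its matching and the optimal value, over all metrics, all consistent rankings, and all partitions into $k$ groups.

If the facility distances were known, the errors would be harmless. For any matching $O$ we have
\begin{align}\label{eq:proxy}
d(i,\top(i))\leq\delta\cdot d(i,o_i)\qquad\text{and}\qquad d(\top(i),o_i)\leq(1+\delta)\cdot d(i,o_i).
\end{align}
So, following \citet{AZ21}, one can move each agent to its first choice and solve the resulting instance. This approximates the total distance, or the maximum distance, within a factor of $3+2\eps$. Theorems~2.2 and~3.2 of \citet{Voudouris26} then give distortion $O(k)$ for both group-fair objectives.

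\subsection{Our Contribution} \label{sec:contribution}

We show that, for ranking-based algorithms, every fixed positive error makes the distortion polynomial in $n$, and that the exponent is quadratic in the error. Define
\[
\gamma=\log_2\left(1+\frac{\eps^2}{1+2\eps}\right)\leq\frac{\eps^2}{\ln 2}
\qquad\text{and}\qquad c=\frac1{1800}.
\]
Our bounds are listed in Table~\ref{tab:results}. All constants hidden by asymptotic notation are absolute, so $\eps$ may depend on $n$. In particular, ranking-based algorithms can achieve polylogarithmic distortion for SUM if and only if $\eps=O(\sqrt{\log\log n/\log n})$. We have not optimized $c$ or the powers of $\log n$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Objective & Upper bound (deterministic) & Lower bound (randomized)\\ \hline
SUM & $O(n^{\gamma}\log^8n)$ & $\Omega(n^{c\eps^2})$\\
Max-of-Sum & $O(k\,n^{\gamma}\log^8n)$ & $\Omega(k\,(n/k)^{c\eps^2})$ for $k\leq n/6$\\
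Sum-of-Max & $O(n^{1+\gamma}\log^8n)$ & $\Omega(n^{1+c\eps^2})$ for $k=n/3+1$\\
 & & $\Omega(\eps n/\log n)$ for $k\leq n/4$
\end{tabular}
\caption{Distortion of ranking-based algorithms of unrestricted running time, for $\eps\in(0,1]$.}
\label{tab:results}
\end{table}

The lower bounds remain true if every agent and every facility ranks all agents and all facilities. They therefore hold in the standard model of metric matching, where only the agents report rankings. In that model too, no subpolynomial guarantee can survive a fixed positive error, however small. Our upper bounds do use the facility rankings.

The quadratic exponent has the following explanation. Rankings let us split a path into two parts that each have about half of its diameter, up to an error of order $\eps$. Compounding this error over $\log n$ levels suggests a loss of $n^{\Theta(\eps)}$. However, by the triangle inequality, if one part gets less than half then the other gets more. Each consistent metric thus behaves like a sequence of $\log n$ coins of bias $O(\eps)$, whose divergence from fair coins is $O(\eps^2\log n)$. The lower bound realizes this divergence with two metrics on a circle. The main difficulty in the upper bound is that the cancellation works for only a few metrics at a time, while the algorithm must do well in all of them. We resolve this by selecting $O(\log n)$ representative metrics around each location and at each scale.

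\subsection{Related Work} \label{sec:related}

We refer to \citet{survey} for an overview of distortion. For metric matching with exact rankings and no information about the facilities, \citet{CFFHT24} proved that Random Serial Dictatorship has distortion at most $n$. \citet{ACR23} gave a deterministic $O(n^2)$ bound and an $\Omega(\log n)$ lower bound, which is the strongest lower bound we know of in the literature. Recently, \citet{CHHHR26} obtained randomized distortion $O(n^{\log_43})$, and \citet{HO26} showed that randomization can be removed at a polylogarithmic loss. For the maximum distance, \citet{HR25} proved deterministic bounds of $O(n^{\log_23})$ from above and $7$ from below. On a line, distortion $3$ is achievable \citep{FGLRV25}.

The closest papers to ours are those of \citet{AZ21} and \citet{Voudouris26}. The first introduced the model with known facility distances and obtained distortion $3$ for matching. It also used exact rankings of facilities by facilities, for the median objective in single-winner voting. The second established the tight bound $2k+1$ for Max-of-Sum matching and the bound $\Theta(k)$ for Sum-of-Max. \citet{GKRSV26} study combinations of rankings, approvals and facility distances.

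Comparisons that are unreliable for nearly equal values have been considered for sorting \citep{AFHN16} and, in the multiplicative form used here, for clustering \citep{AGS21}. \citet{GS24} analyze metric voting under random, rather than adversarial, errors.

Several of our tools have classical origins. The splitting of paths adapts the metrization argument of \citet{Frink37}. Bounding a transportation cost by the imbalances of random partitions is standard \citep{Bartal96,Charikar02}, as is coordinated sampling with exponential variables \citep{Cohen97}. Our main lower bound is a quantitative use of the discovery of \citet{BA56} that a measure can be singular and still give comparable mass to adjacent intervals of equal length; we build such measures from Riesz products \citep{Zygmund}. A similar quadratic exponent appears in the dimension of quasicircles \citep{Smirnov10}. Our last lower bound uses a truncation of the quasihyperbolic metric \citep{GP76}.

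\section{Max-of-Sum} \label{sec:max-of-sum}

The individual costs in a group add up to $1+\alpha$ times the total distance of its members \citep[Lemma~2.1]{Voudouris26}. Hence, every matching $X$ satisfies
\begin{align}\label{eq:mos}
\frac{1+\alpha}{k}\cdot\SUM(X)\leq\cost(X)\leq(1+\alpha)\cdot\SUM(X),
\end{align}
and we treat SUM and Max-of-Sum together.

Fix the reported rankings. Let $\mathcal D$ be the set of metrics on $A$ that are consistent with the rankings of all facilities. It is defined by finitely many homogeneous linear inequalities, so it is a polyhedral cone. We begin with the lemma that produces the exponent $\gamma$. It says that a path cannot become very short when each edge is measured in one of a few consistent metrics.

\begin{lemma}\label{lem:path}
Let $P=(v_0,\dots,v_m)$ be a sequence of distinct facilities with $m\geq1$. Let $d_1,\dots,d_K\in\mathcal D$, and suppose that the diameter $\diam_t(P)$ of $P$ under $d_t$ is positive for every $t$. For any labels $t(1),\dots,t(m)\in\{1,\dots,K\}$,
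\[
\sum_{i=1}^m\frac{d_{t(i)}(v_{i-1},v_i)}{\diam_{t(i)}(P)}\geq\frac1{43\,K\,m^{\gamma}}.
\]
\end{lemma}

\begin{proof}
We use the rankings to build a binary tree of subpaths with root $P$. Consider a node $Q=(v_p,\dots,v_q)$. For $p\leq i\leq q$, let $y_i$ be the point of $Q\setminus\{v_i\}$ that $v_i$ ranks last. By \eqref{eq:consistent}, all of $Q$ is within $d_t$-distance $\delta\cdot d_t(v_i,y_i)$ of $v_i$, so
\begin{align}\label{eq:last}
d_t(v_i,y_i)\geq\frac{\diam_t(Q)}{2\delta}\qquad\text{for every }t.
\end{align}
Along the path, $y_p$ comes after $v_p$ and $y_q$ comes before $v_q$. Thus, we can fix an index $i$ such that $y_i$ comes after $v_i$ and $y_{i+1}$ comes before $v_{i+1}$.

\medskip
\noindent
{\bf Case 1:} $i=p$ or $i+1=q$.
Then $y_{i+1}=v_i$ or $y_i=v_{i+1}$, respectively. We make $Q$ a leaf and call $e_Q=\{v_i,v_{i+1}\}$ its edge. By \eqref{eq:last}, $d_t(e_Q)\geq\diam_t(Q)/4$ for every $t$.

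\medskip
\noindent
{\bf Case 2:} $p<i$ and $i+1<q$.
The children of $Q$ are the shorter subpaths $Q'=(v_p,\dots,v_{i+1})$ and $Q''=(v_i,\dots,v_q)$. The first contains $v_{i+1}$ and $y_{i+1}$, the second contains $v_i$ and $y_i$, and they intersect. Hence, for every $t$,
\begin{align}\label{eq:children}
\min\{\diam_t(Q'),\diam_t(Q'')\}\geq\frac{\diam_t(Q)}{2\delta},
\qquad
\diam_t(Q')+\diam_t(Q'')\geq\diam_t(Q).
\end{align}
The interior points of $Q$ are partitioned into those of $Q'$ and those of $Q''$, and both parts are nonempty.

\medskip
It follows that there are at most $m$ leaves. Also, each edge is the edge of at most two leaves: if $m\geq2$, then $e_Q$ contains an interior point of the leaf $Q$, and different leaves have disjoint interiors.

For each $t$, we define a random descent from the root. At an internal node $Q$, it moves to $Q'$ with probability
\[
\pi=\min\left\{\frac{\diam_t(Q')}{\diam_t(Q)},\,1-\frac1{2\delta}\right\},
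\]
and otherwise to $Q''$. By \eqref{eq:children}, both $\pi$ and $1-\pi$ are at least $1/(2\delta)$, and $1-\pi\leq\diam_t(Q'')/\diam_t(Q)$. So, the probability $\mu_t(Q)$ of ending at a leaf $Q$ satisfies
\begin{align}\label{eq:mu}
0<\mu_t(Q)\leq\frac{\diam_t(Q)}{\diam_t(P)}\leq\frac{4\,d_t(e_Q)}{\diam_t(P)}.
\end{align}

Let $h=\lceil\log_2m\rceil$, let $\mathcal L$ be the set of leaves of depth at most $h$, and put $\nu(Q)=2^{-\mathrm{depth}(Q)}$. The values $\nu(Q)$ add up to $1$ over all leaves, and a leaf outside $\mathcal L$ has $\nu(Q)\leq1/(2m)$. Thus, $\sum_{Q\in\mathcal L}\nu(Q)\geq1/2$. At every internal node,
\[
\frac{1}{4\pi}+\frac1{4(1-\pi)}=\frac{1}{4\pi(1-\pi)}\leq\frac{\delta^2}{2\delta-1}=2^\gamma\leq\frac43.
\]
Induction on the depth bound therefore gives $\sum_{Q\in\mathcal L}\nu(Q)^2/\mu_t(Q)\leq2^{\gamma h}\leq\frac43m^\gamma$ for each $t$. Let $t(Q)$ be the label of $e_Q$. By the Cauchy--Schwarz inequality,
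\[
\frac14\leq\bigg(\sum_{Q\in\mathcal L}\mu_{t(Q)}(Q)\bigg)\bigg(\sum_{Q\in\mathcal L}\frac{\nu(Q)^2}{\mu_{t(Q)}(Q)}\bigg)
\leq\frac43Km^\gamma\sum_{Q\in\mathcal L}\mu_{t(Q)}(Q).
\]
By \eqref{eq:mu}, the last sum is at most $8$ times the sum in the statement. Since $4\cdot\frac43\cdot8<43$, the lemma follows.
\end{proof}

\subsection{Sums of Consistent Metrics} \label{sec:sums}

Consider the proxy instance in which every agent is placed at its first choice. For a metric $d$ on $A$, its optimal value is
\[
T(d)=\min_X\sum_{i\in N}d(\top(i),x_i).
\]
The {\em excess} of a facility $v$ is $\beta(v)=|\{i:\top(i)=v\}|-1$, and $\beta(C)=\sum_{v\in C}\beta(v)$. We have $\beta(A)=0$ and $\sum_v|\beta(v)|\leq2n$. For every matching $X$ and every $C\subseteq A$,
\begin{align}\label{eq:excess}
|\beta(C)|\leq\big|\{i\in N:\text{exactly one of $\top(i)$ and $x_i$ is in $C$}\}\big|.
\end{align}

As a minimum of linear functions, $T$ is superadditive. The goal of this subsection is an approximate reverse inequality on $\mathcal D$, with a factor that does not depend on the number of summands (Lemma~\ref{lem:subadditive}). Fix a finite family $(d_t)_t$ in $\mathcal D$, and let $\bd=\sum_td_t\in\mathcal D$.

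We first examine a single scale $r>0$. An {\em $r$-net} is a set $Z\subseteq A$ of at least two points, with pairwise $\bd$-distances greater than $r$, such that every facility is within $\bd$-distance $r$ of $Z$. Given an $r$-net, let $\ell_t(v)$ be the second smallest of the numbers $d_t(v,z)$, $z\in Z$, counted with multiplicity. This measures how large the scale $r$ is around $v$ in the metric $d_t$. Note that
\begin{align}\label{eq:lipschitz}
|\ell_t(u)-\ell_t(v)|\leq d_t(u,v).
\end{align}
Put $\ell(v)=\sum_t\ell_t(v)$ and $\sigma_t(v)=\ell_t(v)/\ell(v)$. We call $u$ and $v$ {\em far} if
\[
\max\{\ell_t(u),\ell_t(v)\}\leq3\,d_t(u,v)\qquad\text{for every }t,
\]
and {\em close} otherwise. Finally, $B(v,s)$ is the closed $\bd$-ball of radius $s$ around $v$.

\begin{lemma}\label{lem:scale}
For every $r$-net and every facility $v$, the following hold.
\begin{itemize}
\item[(a)] $\ell(v)\geq r/4$. In particular, $\sigma_t(v)$ is well defined and $v$ is close to itself.
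\item[(b)] If $u$ is close to $v$, then $\bd(u,v)\leq2r$, and $\ell_t(u)\leq3\ell_t(v)$ and $\sigma_t(u)\geq\sigma_t(v)/9$ for every $t$.
\item[(c)] $\sum_t\max_{u\in B(v,4r)}\sigma_t(u)\leq49$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_1\succ_vz_2$ be the two points of $Z$ that $v$ ranks highest. Of the two points of $Z$ nearest to $v$ under $d_t$, at least one is ranked no higher than $z_2$. Therefore,
\begin{align}\label{eq:second}
d_t(v,x)\leq2\ell_t(v)\qquad\text{for every $t$, whenever $x=z_2$ or $x\succ_vz_2$.}
\end{align}
Summing over $t$ gives $r<\bd(z_1,z_2)\leq\bd(v,z_1)+\bd(v,z_2)\leq4\ell(v)$, which is (a).

For (b), let $u$ be close to $v$. Suppose that $v$ does not rank $u$ above $z_2$. Then, for every $t$, both $z_1$ and $z_2$ are within $d_t$-distance $2d_t(u,v)$ of $v$. This gives $\ell_t(v)\leq2d_t(u,v)$ and $\ell_t(u)\leq3d_t(u,v)$, so the pair is far, a contradiction. Hence $u\succ_vz_2$, and \eqref{eq:lipschitz} and \eqref{eq:second} give $\ell_t(u)\leq3\ell_t(v)$. By symmetry, $\ell_t(v)\leq 3\ell_t(u)$, and the bound on $\sigma_t(u)$ follows.

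Next, suppose that $\bd(u,v)>2r$. Choose $z,z'\in Z$ with $\bd(u,z)\leq r$ and $\bd(v,z')\leq r$; they are distinct. Since $\bd\in\mathcal D$, we must have $z\succ_uv$ and $z'\succ_vu$. So, $d_t(u,z)$ and $d_t(v,z')$ are at most $2d_t(u,v)$ for every $t$. Both $z$ and $z'$ are then within $d_t$-distance $3d_t(u,v)$ of each of $u$ and $v$, and again the pair is far.

For (c), let $y$ be the point of $B(v,4r)$ that $v$ ranks last. Every $u\in B(v,4r)$ satisfies $\ell_t(u)\leq\ell_t(v)+2d_t(v,y)$. By \eqref{eq:lipschitz} and (a), it also satisfies $\ell(v)+8r\leq\ell(u)+12r\leq49\ell(u)$. Consequently,
\[
\sum_t\max_{u\in B(v,4r)}\sigma_t(u)\leq49\cdot\frac{\ell(v)+2\bd(v,y)}{\ell(v)+8r}\leq49.\qedhere
\]
\end{proof}

Part (c) allows us to represent the whole family by a few of its members around each point.

\begin{lemma}\label{lem:witness}
For every $r$-net, there is a set $S$ of indices, called {\em witnesses}, with a set $U_t\subseteq A$ and a number $\lambda_t>0$ for each $t\in S$, such that:
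\begin{itemize}
\item[(a)] $\ell_t(u)\geq\lambda_t$ for all $u\in U_t$.
\item[(b)] Every set of pairwise close facilities is contained in some $U_t$.
\item[(c)] Every ball $B(v,4r)$ meets $U_t$ for only $O(\log n)$ witnesses $t$.
\item[(d)] $\sum_{t\in S}T(d_t)/\lambda_t\leq O(\log^2n)\cdot\sum_tT(d_t)/r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M_t=\max_v\sigma_t(v)$, and ignore the indices with $M_t=0$. Since $\sum_t\sigma_t(v)=1$ for each $v$, we have $\sum_tM_t\leq n$. Draw independent exponential variables $\xi_t$ of rate $\kappa=2\ln(4n)$, and define
\[
\tau_t=\max\left\{\xi_t,\frac{M_t}{2n}\right\},\quad
S=\{t:\tau_t\leq M_t\},\quad
U_t=\left\{u:\sigma_t(u)\geq\frac{\tau_t}9\right\},\quad
\lambda_t=\frac{\tau_t\,r}{36}.
\]
Property (a) always holds, by Lemma~\ref{lem:scale}(a). It suffices to show that each of the other three fails with probability at most $1/4$.

For (b), fix $v$. The indices with $\sigma_t(v)\geq M_t/(2n)$ contribute at least $1/2$ to $\sum_t\sigma_t(v)$. Hence, except with probability at most $e^{-\kappa/2}=1/(4n)$, some $t$ has $\tau_t\leq\sigma_t(v)$. This $t$ is a witness, and $U_t$ contains every point close to $v$ by Lemma~\ref{lem:scale}(b). Now take a union bound over $v$.

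For (c), the set $U_t$ can meet $B(v,4r)$ only if $\xi_t\leq9\max_{u\in B(v,4r)}\sigma_t(u)$. These events are independent, and by Lemma~\ref{lem:scale}(c) their probabilities add up to at most $441\kappa$. By a Chernoff bound, the probability that at least $6\cdot441\kappa$ of them occur is at most $2^{-6\cdot441\kappa}\leq1/(4n)$. Again take a union bound over $v$.

For (d), the density of $\xi_t$ is at most $\kappa$, so
\[
\E\left[\frac{\mathbf 1\{t\in S\}}{\tau_t}\right]\leq\int_0^{M_t}\frac{\kappa\,dx}{\max\{x,M_t/(2n)\}}=\kappa\,(1+\ln(2n)).
\]
Multiply by $36\,T(d_t)/r$, sum over $t$, and apply Markov's inequality.
\end{proof}

To combine the scales, we use the following theorem of \citet{Bartal96}. For every metric $\omega$ on $n$ points and every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ that separates each pair $u,v$ with probability $O(\log n)\cdot\omega(u,v)/\Delta$.

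\begin{lemma}\label{lem:subadditive}
There is a number $D=O(n^\gamma\log^5n)$ such that every finite family $(d_t)_t$ in $\mathcal D$ satisfies
\[
T\Big(\sum_td_t\Big)\leq D\cdot\sum_tT(d_t).
\]
\end{lemma}

\begin{proof}
We may assume that $T(\bd)>0$. Let $R>0$ be the minimum of $T(\bd)$ and the $\bd$-diameter of $A$. Put $J=\lceil\log_2(8n)\rceil$ and $r_j=R/2^j$ for $j=1,\dots,J$. Starting from a pair that realizes the diameter, greedily construct sets $Z_1\subseteq\dots\subseteq Z_J$ such that $Z_j$ is an $r_j$-net. Apply Lemma~\ref{lem:witness} to each of them. We mark the objects of scale $j$ with a superscript $j$. Since the nets are nested, $\ell^{j+1}_t\leq\ell_t^j$.

Define a multigraph $H_j$ on $A$ as follows. For each witness $t\in S^j$ and each pair $\{u,v\}$ that meets $U_t^j$, it has an edge $\{u,v\}$ with label $t$ and length $d_t(u,v)/\lambda^j_t$. Let $\omega_j$ be the shortest-path metric of $H_j\cup H_{j+1}$, where $H_{J+1}$ has no edges. It is finite because the sets $U_t^j$ cover $A$.

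\medskip
\noindent
{\bf Step 1:} Pairs that are far at scale $j$ have $\omega_j$-distance $\Omega(1/(n^\gamma\log n))$.

Take a simple path in $H_j\cup H_{j+1}$ joining such a pair. Let $P=(v_0,\dots,v_m)$ be its initial part, up to the first point $v_m$ that is far from $v_0$ at scale $j$. For every $t$, both $\ell_t^j(v_0)$ and $\ell^j_t(v_m)$ are at most $3\diam_t(P)$. The other points of $P$ are close to $v_0$, so Lemma~\ref{lem:scale}(b) gives $\ell_t^j(v_i)\leq9\diam_t(P)$ for all $i$.

Consider an edge $e$ of $P$ that has label $t$ and comes from $H_{j'}$, where $j'\in\{j,j+1\}$. One of its endpoints $u$ lies in $U_t^{j'}$, and thus
\[
0<\lambda_t^{j'}\leq\ell_t^{j'}(u)\leq\ell_t^j(u)\leq9\diam_t(P).
\]
So, the length of $e$ is at least $d_t(e)/(9\diam_t(P))$. Every edge of $P$ except the last has both endpoints in $B(v_0,2r_j)=B(v_0,4r_{j+1})$. By Lemma~\ref{lem:witness}(c) at scales $j$ and $j+1$, the path has $O(\log n)$ distinct labels. Lemma~\ref{lem:path} now gives the claim.

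\medskip
\noindent
{\bf Step 2:} There are partitions with small total excess.

Choose $\Delta=\Theta(1/(n^\gamma\log n))$ strictly below the bound of Step~1, and let $\mathcal P_j$ be a random partition of $A$ given by Bartal's theorem for $\omega_j$ and $\Delta$. Any two points in a part of $\mathcal P_j$ are close at scale $j$. In particular, each part has $\bd$-diameter at most $2r_j$. For $j<J$, define
\[
Y_j=\sum_{C}|\beta(C)|,
\]
where $C$ ranges over the parts of the common refinement of $\mathcal P_j$ and $\mathcal P_{j+1}$.

Let $X^t$ be a matching that attains $T(d_t)$. By Lemma~\ref{lem:witness}(b), each such $C$ is contained in $U_t^{j+1}$ for some $t\in S^{j+1}$. We bound $|\beta(C)|$ by applying \eqref{eq:excess} to $X^t$ for this $t$. It follows that $Y_j$ is at most twice the number of pairs $(t,i)\in S^{j+1}\times N$ for which $\{\top(i),x_i^t\}$ meets $U_t^{j+1}$ and is separated by $\mathcal P_j$ or by $\mathcal P_{j+1}$.

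If $\{\top(i),x_i^t\}$ meets $U_t^{j+1}$, then the distance between these two points is at most $d_t(\top(i),x_i^t)/\lambda_t^{j+1}$ in both $\omega_j$ and $\omega_{j+1}$, since both metrics use the edges of $H_{j+1}$. With Lemma~\ref{lem:witness}(d), we get
\begin{align}\label{eq:Y}
\E[Y_j]\leq\frac{O(\log n)}{\Delta}\sum_{t\in S^{j+1}}\frac{T(d_t)}{\lambda_t^{j+1}}
\leq\frac{O(n^\gamma\log^4n)}{r_{j+1}}\sum_tT(d_t).
\end{align}

\medskip
\noindent
{\bf Step 3:} The excesses bound $T(\bd)$.

Replacing $\bd$ by $\min\{\bd,R\}$ does not change the optimal value. Indeed, either no distance changes, or $R=T(\bd)$ and any matching that uses a shortened distance costs at least $R$. By Kantorovich--Rubinstein duality for the truncated metric, there is a function $f:A\to[0,R]$ such that
\[
|f(u)-f(v)|\leq\bd(u,v)\quad\text{for all }u,v,\qquad\text{and}\qquad T(\bd)=\sum_v\beta(v)f(v).
\]
Pick a representative of each part of $\mathcal P_j$, and let $f_j(v)$ be the value of $f$ at the representative of the part of $v$. Then $|f-f_j|\leq2r_j$. Write
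\[
f=(f-f_J)+\sum_{j<J}(f_{j+1}-f_j)+f_1.
\]
The first term contributes at most $2n\cdot2r_J\leq T(\bd)/2$ to $\sum_v\beta(v)f(v)$. The function $f_{j+1}-f_j$ is constant on each part of the common refinement and has absolute value at most $6r_{j+1}$, so it contributes at most $6r_{j+1}Y_j$. The last term contributes at most $RY_1=4r_2Y_1$. Hence,
\[
T(\bd)\leq20\sum_{j<J}r_{j+1}Y_j.
\]
The lemma follows by taking expectations and using \eqref{eq:Y} and $J=O(\log n)$.
\end{proof}

\subsection{Ranking-Based Algorithms} \label{sec:algorithms}

The algorithm {\sc MinimaxTop} computes a finite set $\mathcal G$ of generators of the cone $\mathcal D$. It then solves the finite zero-sum game in which the minimizer picks a matching $X$, the maximizer picks $d\in\mathcal G$, and the payoff is
\[
\sum_{i\in N}d(\top(i),x_i)-D\cdot T(d).
\]
Its output is drawn from an optimal mixed strategy of the minimizer. From the agents, it needs only their first choices.

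To remove the randomness, we use the thin-matching approach of \citet{ACR23} and \citet{HO26}. We include the short argument to show that it does not need exact rankings. It relies on the following theorem of \citet{HHR03}, which sharpens a result of \citet{Racke02}. Every connected capacitated graph on at most $n$ vertices has a laminar family of vertex sets, containing the singletons and the whole vertex set, with this property: if the total demand leaving each set of the family is at most the capacity leaving it, then the demands can be routed fractionally with congestion $O(\log^3n)$.

\begin{theorem}\label{thm:upper}
For every $\eps\in[0,1]$, {\sc MinimaxTop} has distortion $O(n^\gamma\log^5n)$ for SUM, and there is a deterministic ranking-based algorithm with distortion $O(n^\gamma\log^8n)$ for SUM. For Max-of-Sum, these two algorithms have distortion $O(kn^\gamma\log^5n)$ and $O(kn^\gamma\log^8n)$, respectively.
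\end{theorem}

\begin{proof}
Let $(p_d)_{d\in\mathcal G}$ be a mixed strategy of the maximizer. The best response has payoff $T(\sum_dp_dd)-D\sum_dT(p_dd)$, which is nonpositive by Lemma~\ref{lem:subadditive}. By the minimax theorem, the random output $W$ satisfies
\begin{align}\label{eq:lottery}
\E\bigg[\sum_{i\in N}d(\top(i),w_i)\bigg]\leq D\cdot T(d)
\end{align}
for every $d\in\mathcal G$. The left side is linear in $d$, while $T$ is superadditive and positively homogeneous. So, \eqref{eq:lottery} holds on all of $\mathcal D$, and in particular for the restriction of the true metric to $A$. By \eqref{eq:proxy}, for every matching $O$,
\[
\E[\SUM(W)]\leq\sum_{i\in N}d(i,\top(i))+D\cdot T(d)\leq(2+3D)\cdot\SUM(O).
\]

For the deterministic algorithm, give each pair of distinct facilities $\{u,v\}$ a capacity equal to the expected number of agents $i$ with $\{\top(i),w_i\}=\{u,v\}$. By \eqref{eq:excess}, the capacity leaving any set $C$ is at least $|\beta(C)|$. In particular, every connected component has excess zero.

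Take the laminar family of each component, and process its sets from smaller to larger. In a set $C$, match unmatched agents whose first choice is in $C$ to unmatched facilities of $C$, until one of the two kinds runs out. This produces a perfect matching $W'$ in which exactly $|\beta(C)|$ of the pairs $\{\top(i),w'_i\}$ leave each set $C$ of the family. These pairs can therefore be routed with congestion $O(\log^3n)$. By the triangle inequality along the routing paths, every metric $d$ satisfies
\[
\sum_{i\in N}d(\top(i),w_i')\leq O(\log^3n)\cdot\E\bigg[\sum_{i\in N}d(\top(i),w_i)\bigg].
\]
The bound for $W'$ now follows as it did for $W$. The bounds for Max-of-Sum follow from \eqref{eq:mos}.
\end{proof}

\subsection{Lower Bounds} \label{sec:lower}

Our instances lie on the circle $\mathbb R/\mathbb Z$, where $|x-y|$ denotes the length of the shorter arc between $x$ and $y$. In the {\em circular rankings}, an agent or facility at $x$ ranks all agents and facilities by the value $|x-y|$ of their positions $y$, with ties broken in a fixed way. We construct two metrics that are both consistent with these rankings but place most of their length on disjoint sets.

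Let $\eps\in(0,1]$ and $a=\eps/20$. For an integer $L\geq1$, define the positive functions
\[
w_\pm(x)=\prod_{j=0}^{L-1}\big(1\pm a\cos(2\pi3^jx)\big).
\]
Let $\mu_\pm$ be the measure with density $w_\pm$. No nonempty signed sum of distinct powers of $3$ is zero, so both are probability measures. Let $d_\pm(x,y)$ be the smaller of the $\mu_\pm$-measures of the two arcs between $x$ and $y$. Both $d_+$ and $d_-$ are metrics.

\begin{lemma}\label{lem:riesz}
The circular rankings are consistent with both $d_+$ and $d_-$. Moreover, if $I$ is a shorter arc between $x$ and $y$, then $d_\pm(x,y)\geq\mu_\pm(I)/\delta$.
\end{lemma}

\begin{proof}
Fix a sign and omit it. We first show that $\mu(I)\leq\delta\cdot\mu(I')$ for adjacent arcs $I,I'$ of the same length $h\in(0,1/2]$. Let $j_0$ be the smallest nonnegative integer with $3^{j_0}h>1/3$. Write $w=FQ$, where $F$ is the product of the factors with $j<j_0$ and $Q$ is the product of the others.

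Since $\sum_{j<j_0}3^j\leq1/(2h)$, we have $|(\ln F)'|\leq\pi a/((1-a)h)$. Hence, $\ln F$ varies by at most $2\pi a/(1-a)\leq6.7a$ on $I\cup I'$.

The function $Q-1$ is the sum over $j_0\leq j<L$ of the terms
\[
\pm a\cos(2\pi3^jx)\prod_{j_0\leq i<j}\big(1\pm a\cos(2\pi3^ix)\big).
\]
In the $j$-th term, all frequencies have absolute value at least $3^j/2$, and the absolute values of the Fourier coefficients add up to at most $a(1+a)^{j-j_0}$. The integral over any arc of a complex exponential of frequency $s$ has absolute value at most $1/(\pi|s|)$. Therefore,
\[
\bigg|\int_IQ-h\bigg|\leq\sum_{j\geq j_0}\frac{2a(1+a)^{j-j_0}}{\pi3^j}=\frac{6a\cdot3^{-j_0}}{\pi(2-a)}\leq3ah,
\]
and the same holds for $I'$. Combining the two estimates,
\[
\frac{\mu(I)}{\mu(I')}\leq e^{6.7a}\cdot\frac{1+3a}{1-3a}\leq e^{13a}=e^{0.65\eps}\leq1+\eps.
\]

Now, let $|x-y|\leq|x-z|$, and let $I$ be a shorter arc from $x$ to $y$. Each of the two arcs from $x$ to $z$ contains $I$ or its reflection about $x$. Hence, $d(x,y)\leq\mu(I)\leq\delta\cdot d(x,z)$. This proves consistency, and the choice $z=y$ proves the second claim.
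\end{proof}

The difference $w_+-w_-$ is a nonzero trigonometric polynomial with mean zero and degree less than $3^L/2$. It thus changes sign at a positive even number of points, which is less than $3^L$. Going around the circle, call these points {\em sources} and {\em sinks} alternately. The arcs between them alternate between those on which $w_+\leq w_-$, whose union we denote by $E_+$, and those on which $w_-\leq w_+$, whose union we denote by $E_-$. The arcs of either kind pair the sources with the sinks.

Since $w_+(x+1/2)=w_-(x)$, the numbers $\mu_+(E_+)$ and $\mu_-(E_-)$ have a common value $\theta>0$. For an integer $q\geq1$, a {\em $q$-instance} is a placement of agents and facilities on the circle in which the number of agents minus the number of facilities is $q$ at each source, $-q$ at each sink, and zero elsewhere.

\begin{lemma}\label{lem:gap}
We have $\theta\leq\frac12\cdot3^{-c\eps^2L}$. On the other hand, every random matching of a $q$-instance has expected total distance at least $q/8$ under $d_+$ or under $d_-$.
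\end{lemma}

\begin{proof}
We have $w_+w_-=\prod_j\big(1-\frac{a^2}2-\frac{a^2}2\cos(4\pi3^jx)\big)$, whose integral is $(1-a^2/2)^L$. Thus,
\[
2\theta=\int\min\{w_+,w_-\}\leq\int\sqrt{w_+w_-}\leq\Big(\int w_+w_-\Big)^{1/2}\leq e^{-\eps^2L/1600}\leq3^{-c\eps^2L}.
\]

Fix a matching, and send each agent to its facility along a shorter arc. The net clockwise flow increases by $q$ at each source and decreases by $q$ at each sink. So, it has one value $\phi_+$ throughout $E_+$ and one value $\phi_-$ throughout $E_-$, with $|\phi_+|+|\phi_-|\geq q$. By Lemma~\ref{lem:riesz}, the total distance under $d_-$ is at least
\[
\frac{|\phi_+|\cdot\mu_-(E_+)}{\delta}=\frac{|\phi_+|\,(1-\theta)}\delta\geq\frac{|\phi_+|}4.
\]
Likewise, the total distance under $d_+$ is at least $|\phi_-|/4$. The two totals add up to at least $q/4$, and hence so do their expectations.
\end{proof}

\begin{theorem}\label{thm:lower}
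Let $\eps\in(0,1]$, and consider any randomized algorithm that receives from every agent and facility a consistent ranking of $N\cup A$. Its distortion is at least $\frac14(n/12)^{c\eps^2}$ for SUM when $n\geq12$, and at least $\frac k{16}\big(\frac n{6k}\big)^{c\eps^2}$ for Max-of-Sum when $n\geq6k$.
\end{theorem}

\begin{proof}
Let $L=\lfloor\log_3(n/(2k))\rfloor\geq1$ and $q=2(k-1)$. We use the following $q$-instance with the circular rankings:
\begin{itemize}
\item Each source has $2q$ agents and $q$ facilities, and each sink has $q$ facilities. This takes fewer than $q\cdot3^L\leq n$ agents.
\item All remaining agents and facilities are placed together at one further point.
\end{itemize}
The input of the algorithm is the same under $d_+$ and $d_-$, and so is the distribution of its output $W$. By Lemma~\ref{lem:gap}, we may assume that $\E[\SUM(W)]\geq q/8$ under $d_+$; the other case is symmetric. Let $d_+$ be the true metric, and define the groups as follows:
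\begin{itemize}
\item The first group contains, from each source, the $q$ agents with the largest expected distance in $W$. It also contains all agents at the further point.
\item Each of the other $k-1$ groups contains two of the remaining agents of each source.
\end{itemize}
The first group carries at least half of the expected total distance, so $\E[\cost(W)]\geq(1+\alpha)q/16$.

Let $O$ match every member of the first group to a facility at its own position, and send every other agent to the sink at the other end of its arc of $E_+$. The first group then has total distance zero, and each other group has total distance at most $2\theta$. Hence, $\cost(O)\leq2(1+\alpha)\theta$. By Lemma~\ref{lem:gap} and $3^L>n/(6k)$, the distortion is at least
\[
\frac{q}{32\theta}\geq\frac{k-1}8\cdot3^{c\eps^2L}\geq\frac k{16}\Big(\frac n{6k}\Big)^{c\eps^2}.
\]
For SUM, take the same instance with $k=2$. Since $\SUM(O)\leq q\theta$, the distortion is at least $1/(8\theta)\geq\frac14(n/12)^{c\eps^2}$.
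\end{proof}

\section{Sum-of-Max} \label{sec:sum-of-max}

For the second group-fair objective, the algorithms of Section~\ref{sec:algorithms} lose a further factor of at most $n$. We show that this factor is necessary when there are many groups, and that for fixed $\eps$ the distortion is almost linear, or worse, already for two groups.

\subsection{Ranking-Based Algorithms}

\begin{theorem}\label{thm:som:upper}
For every $\eps\in[0,1]$ and every $k$, the deterministic algorithm of Theorem~\ref{thm:upper} has distortion $O(n^{1+\gamma}\log^8n)$ for Sum-of-Max.
\end{theorem}

\begin{proof}
Since $\alpha/(n_g-1)\leq1$, no individual cost exceeds the total distance of the agent's group. So, the output $W$ satisfies $\cost(W)\leq\SUM(W)$. Every matching $O$ satisfies $\SUM(O)\leq n\cdot\max_id(i,o_i)\leq n\cdot\cost(O)$. The claim follows from the bound for SUM in Theorem~\ref{thm:upper}.
\end{proof}

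\subsection{Lower Bounds}

Like Theorem~\ref{thm:lower}, both results below hold for randomized algorithms that receive a consistent ranking of $N\cup A$ from every agent and facility.

\begin{theorem}\label{thm:som:many}
Let $\eps\in(0,1]$, let $n\geq18$ be a multiple of $3$, and let $k=n/3+1$. Every such algorithm has distortion at least $\frac1{48}(n/18)^{1+c\eps^2}$ for Sum-of-Max.
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:lower} with $L=\lfloor\log_3(n/6)\rfloor$. Mark the sources and the sinks. Mark at most $3^L$ more points so that $E_+$ is cut into arcs of $\mu_+$-measure at most $2\theta/3^L$, and $E_-$ is cut into arcs of $\mu_-$-measure at most $2\theta/3^L$. So far, at most $2\cdot3^L\leq n/3$ points are marked; mark further points arbitrarily until there are exactly $n/3$. We form a $1$-instance with the circular rankings:
\begin{itemize}
\item Every marked point has three agents.
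\item Every source has two facilities, every sink has four, and every other marked point has three.
\end{itemize}
By Lemma~\ref{lem:gap} and symmetry, we may assume that the output $W$ has $\E[\SUM(W)]\geq1/8$ under $d_+$, which we take as the true metric. At each marked point, let the two agents with the largest expected distance form a group. The remaining $n/3$ agents form the last group. Then $\E[\cost(W)]\geq\E[\SUM(W)]/3\geq1/24$.

Let $O$ shift the members of the last group along each arc of $E_+$, from the source towards the sink, each by one marked point. The agent at the sink, and all agents not involved in a shift, are matched at their own positions. Only the last group has positive cost, so $\cost(O)\leq(1+\alpha)\cdot2\theta/3^L\leq4\theta/3^L$. The distortion is at least $3^L/(96\theta)$, and the claim follows from Lemma~\ref{lem:gap} and $3^L>n/18$.
\end{proof}

\begin{theorem}\label{thm:som:two}
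Let $\eps\in(0,1]$, $n\geq14$ and $2\leq k\leq n/4$. Every such algorithm has distortion $\Omega(\eps n/\log n)$ for Sum-of-Max, even if it is told the groups.
\end{theorem}

\begin{proof}
Let $b=\eps/3$, and call the points $0$ and $1/2$ of the circle {\em poles}. For a pole $p$ and points $x,y\neq p$, define
\[
d_p(x,y)=\min\left\{1,\int_{I}\frac{dz}{b\,|z-p|}\right\},
\]
where $I$ is the arc between $x$ and $y$ that avoids $p$. This is a truncated line metric. Put $s=|x-p|$. On the arc of radius $bs$ around $x$, the integrand lies between $\frac1{(1+b)bs}$ and $\frac1{(1-b)bs}$. Hence,
\begin{align}\label{eq:quasi}
\frac1{1+b}\min\left\{1,\frac{|x-y|}{bs}\right\}\leq d_p(x,y)\leq\frac1{1-b}\min\left\{1,\frac{|x-y|}{bs}\right\}.
\end{align}
Since $(1+b)/(1-b)\leq1+\eps$, the circular rankings are consistent with $d_p$ for both poles.

Let $L=\lfloor(n-2)/4\rfloor\geq3$ and $\eta=2\ln(L)/L$. Then $2/L\leq\eta<1$ and $(1+\eta)^L\geq e^{\eta L/2}=L$. The instance is as follows:
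\begin{itemize}
\item Mark the points $p\pm\frac14(1+\eta)^{-j}$ for both poles $p$ and $j=0,\dots,L$. There are $4L+2$ of them. Place an agent and a facility on them alternately. These $2L+1\leq n/2$ agents form the first group.
\item Place all remaining agents and facilities at $1/4$, and divide these agents into $k-1$ groups of size at least two.
\end{itemize}

Each of the two half-circles between the poles has an odd number of marked points. So, every matching has a pair at positions $x,y$ in different half-circles. A shorter arc between them contains a pole $p$. Then $|x-y|\geq|x-p|$, and \eqref{eq:quasi} gives $d_p(x,y)\geq3/4$. Consequently, for one of the two poles $p$, the output satisfies $\E[\cost(W)]\geq3/8$ under $d_p$. Let this be the true metric.

Consider the arcs between consecutive marked points. If such an arc contains no pole, its length is $\eta$ times its distance from the nearest pole, so its endpoints are at $d_p$-distance at most $\eta/b$. The arc that contains the pole opposite to $p$ has length at most $1/(2L)$ and is at distance at least $1/4$ from $p$. Its endpoints are therefore at $d_p$-distance at most $2/(bL)\leq\eta/b$.

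Let $O$ match the first group along every second arc, skipping the arc that contains $p$, and match all other agents at their own position. Then $\cost(O)\leq(1+\alpha)\eta/b\leq12\ln(L)/(\eps L)$, and the distortion is at least $\eps L/(32\ln L)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With known facility distances, small ranking errors have little effect on metric matching, and the distortion for both group-fair objectives is $O(k)$. We have shown that rankings of the facilities cannot replace these distances once such errors are allowed. For every fixed $\eps\in(0,1]$, the distortion is polynomial in the number of agents, and for the total distance its exponent is $\Theta(\eps^2)$.

Three questions remain. First, our algorithms solve a game of exponential size, and we do not know whether the quadratic exponent can be achieved in polynomial time. Second, the constants multiplying $\eps^2$ in our two exponents are far apart. Third, when only the agents report rankings, our lower bounds apply but our upper bounds do not. It would be interesting to know whether the exponent is still $\Theta(\eps^2)$ in that model.

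\end{document}
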